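# VCG Under False-name Attacks: the Limits of the Granularity Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bidder who uses several names can manipulate VCG, even with two identical items and single-minded bidders. Gafni, Lavi and Tennenholtz showed that truthful bidding is nevertheless often a Bayesian Nash equilibrium, once the probability $q$ of single-item demand exceeds a *granularity threshold*. They asked whether truthfulness is monotone in $q$, and whether the threshold is monotone in the number $n$ of bidders. We answer both questions in their i.i.d. two-item model, for exact equilibrium and with ties broken by a fixed priority.

For $n\le3$ and every value distribution, the values of $q$ that admit a truthful equilibrium form an interval. For every $n\ge4$, this set can have arbitrarily many components. For large $n$ it can approximate any closed subset of $[0,1]$ containing $1$. The threshold of a single distribution can swing between near $0$ and near $1$ any prescribed finite number of times as $n$ grows. These examples all have polynomial densities that are positive on $[0,1]$. We also disprove the conjecture that the split attack determines the threshold of every beta distribution.

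## 1 Introduction

An online auctioneer can rarely verify that two bids come from two different people. This matters for VCG, whose incentive guarantee assumes one bid per participant. Suppose two identical items are for sale, and write $(g,\theta)$ for a bid on $g$ items at $\theta$ per item. Figure 1 shows what happens when a bidder of type $(1,1)$ adds the bid $(1,0.3)$ under a false name.

| Other bids | Payment if truthful | Total payment if attacking |
|---|---|---|
| $(2,0.53),\ (1,0.1)$ | 0.96 | 0.86 |
| $(2,0.53),\ (1,0.2)$ | 0.86 | 0.96 |
| $(1,0.53),\ (1,0.1)$ | 0.10 | 0.30 |
| $(1,0.53),\ (2,0.53)$ | 0.53 | 0.53 |

*Figure 1: One attack against four profiles. The bidder gets an item in every case.*

Yokoo, Sakurai and Matsubara [8] proved that no efficient combinatorial auction resists false names in dominant strategies, and Iwasaki et al. [4] bounded the welfare that false-name-proof mechanisms can attain. VCG itself is safe when the other bidders' combined valuation is submodular [6]. Under complete information, Sher [7] studied optimal attacks, and Alkalay-Houlihan and Vetta [1] studied equilibrium welfare. Gafni and Tennenholtz [3] considered cautious attackers who have no prior.

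The closest work is the Bayesian analysis of Gafni, Lavi and Tennenholtz [2]. Each bidder demands one item with probability $q$ and two otherwise, and independently draws a per-item value from $F$. The granularity threshold $q^*_{n,F}$ is the least value above which truthful bidding is always a Bayesian Nash equilibrium (BNE). They show that its worst case over $F$ is $2/3$ for two bidders and $1$ for more. For several beta distributions they compute thresholds of at most $1/2$.

Could these results be sharpened to a characterization, with equilibrium above the threshold and a beneficial attack everywhere below it? This requires truthfulness to be monotone in $q$. In [2], monotonicity is proved for the *split attack*, in which type $(2,1)$ bids $(1,1)$ twice. For general attacks it is left open, even for $n=3$, as is monotonicity of the threshold in $n$ [2, Section 7.1]. We know of no later work that settles either question.

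### 1.1 Overview of Main Results

Let $\mathcal Q_{n,F}$ be the set of $q\in[0,1]$ for which truthful bidding is an exact BNE in this model.

- **Three bidders (Section 3).** If $n\le3$, then $\mathcal Q_{n,F}=[q^*_{n,F},1]$ for every $F$, with ties broken by a fixed priority.
- **Four bidders (Section 4).** For each $n\ge4$, there is no bound on the number of connected components of $\mathcal Q_{n,F}$.
- **Many bidders (Section 5).** Let $S\subset(0,1]$ and $T\subset[0,1)$ be disjoint compact sets. For every large enough $n$, some $\mathcal Q_{n,F}$ contains $S$ and avoids $T$. The same construction gives a fixed $F$ whose threshold moves between near $0$ and near $1$ any prescribed finite number of times as $n$ grows.
- **Beta distributions (Section 6).** For each $n\ge3$, thresholds of beta distributions come arbitrarily close to $1$. Contrary to a conjecture in [2, Section 5.2], the split attack does not always determine them.

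The distributions in Sections 4 and 5 are finite mixtures of beta distributions. The main work in those sections is to rule out *all* attacks at some values of $q$ while leaving an attack beneficial at larger values.

## 2 Model and Preliminaries

There are two identical items and $n\ge2$ bidders. A bidder of type $(g,\theta)\in\{1,2\}\times[0,1]$, called a *$g$-type*, has value $g\theta$ for at least $g$ items and value $0$ otherwise. Utilities are quasi-linear. Types are i.i.d., with $g=1$ with probability $q$ and $\theta\sim F$ independently of $g$.

A bidder may submit any finite set of bids from $\{1,2\}\times[0,1]$. VCG treats each bid as a separate bidder, maximizes declared welfare, and charges each winning bid its externality. Ties are broken by a fixed priority order on sets of names.

Truthful bidding is a BNE if no type gains in expectation from any set of bids while the others are truthful. As in [2], this condition ranges over values and bids in the support of $F$. Our counterexamples have support $[0,1]$, so they do not exploit this restriction. The threshold is
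$$q^*_{n,F}=\min\{\bar q\in[0,1]:(\bar q,1]\subseteq\mathcal Q_{n,F}\}.$$

We fix one bidder and call the other $N=n-1$ bidders *adversaries*. We write $s=1-q$.

### 2.1 The Gain from an Attack

The first lemma is essentially [2, Lemma A.1].

**Lemma 2.1.** *Every set of bids is weakly dominated either by the truthful bid or by two of its own 1-type bids.*

From now on, an *attack* $(x,y)$ is the pair of bids $(1,x),(1,y)$ with $0\le y\le x\le1$. Let $v_1\ge v_2$ be the two highest values of 1-type adversaries, and let $w$ be the highest per-item value of a 2-type adversary. Missing values are $0$. Define
$$a=v_1,\qquad b=\max\{v_1+v_2,\,2w\},\qquad c=b-a=\max\{v_2,\,2w-v_1\},$$
$$t=x+y,\qquad D=\min\{t-b,\ y-a,\ b-2a\}.$$
A truthful bidder faces price $c$ for one item and price $b$ for two. Let $\gamma$ be her utility from the attack minus her truthful utility. The attack is *beneficial* if $G=\mathbb E[\gamma]>0$. The next lemma gives a compact counterpart of the utility formulas in [2, Appendix D].

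**Lemma 2.2.** *However ties are resolved, $-3\le\gamma\le y$, and the following hold.*

*(a) If the attacker wins at most one item, then $\gamma\le0$. If she wins exactly one, then $a\ge y$ and she pays $\max\{c,y\}$.*

*(b) She wins both items if $a<y$ and $b<t$, and only if $a\le y$ and $b\le t$. When she does, a 2-type has $\gamma=D-(b-2\theta)^+$, and a 1-type has*
$$\gamma=D-a-(c-\theta)^+\le\min\{y-2a,\ b-3a,\ 1+t-2b\}.$$

*(c) If $\gamma>0$, then $a<y$ and $a<w<t/2$. For a 1-type, also $a<y/2$ and $w<(1+t)/4$.*

*(d) If $c<x$, she wins at least one item. In that case $\gamma\le c-\min\{y,2a\}$ for a 1-type, and $\gamma\le-\min\{y,a-c\}$ for a 2-type.*

*(e) If her type is $(1,x)$ and $a>y$, then $\gamma=-(y-c)^+$.*

Both lemmas are proved in Appendix A. By (c), $1\in\mathcal Q_{n,F}$. Each $G$ is a polynomial in $q$, so $\mathcal Q_{n,F}$ is closed.

### 2.2 From Atoms to Densities

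A *beta mixture* is a finite mixture of beta distributions with integer parameters, in which the uniform distribution has positive weight. Its density is a polynomial that is positive on $[0,1]$.

We will construct finitely supported distributions and then smooth them. Let $G^+$ and $G^-$ be the expected gain when every tie between optimal allocations is resolved for and against the attacker, respectively.

**Lemma 2.3.** *Let $0<\tau\le1/2$. Let $F$ be finitely supported, with $F(1/4)>0$ and no atom in $[1/4,\,1/2+\tau/4]$. Let $\mathcal S,\mathcal T$ be compact sets of pairs $(q,N)$. Suppose that:*

1. *At every pair in $\mathcal S$, we have $Nq(1-F(1/2))>1$, and $G^+<0$ for all types in $\{1,2\}\times[0,1]$ and all attacks with $y\ge\tau$.*
2. *At every pair in $\mathcal T$, some type in $\{1,2\}\times[0,1]$ has an attack with $G^->0$.*

*Then there is a beta mixture under which truthful bidding is a BNE at every pair in $\mathcal S$ and at no pair in $\mathcal T$.*

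The proof is in Appendix B.

## 3 Monotonicity in $q$ for $n\le3$

Turning one adversary from a 2-type into a 1-type can make an attack more attractive [2, Section 7.1]. With two adversaries, we avoid this difficulty by considering the two possible changes together.

**Theorem 3.1.** *Let $n\le3$ and let $F$ be arbitrary. If an attack $(x,y)$ is beneficial for a type at $q$, then it is beneficial for that type at every $q'<q$. Consequently, $\mathcal Q_{n,F}=[q^*_{n,F},1]$.*

Fix two adversaries with values $z\ge z'$. Let $\gamma^{ij}$ be the gain when the first demands $i$ items and the second demands $j$. By Lemma 2.2(c), $\gamma^{11}\le0$ and $\gamma^{12}\le0$. In profile $12$ we have $a=z$ and $c=(2z'-z)^+\le z'$. We may assume $y>0$, since $\gamma\le y$.

**Lemma 3.2.** *For a 1-type, $\gamma^{21}+\gamma^{12}\le0$.*

*Proof.* We may assume $\gamma^{21}>0$. Then $z'<y$, and Lemma 2.2(b) gives $\gamma^{21}\le\min\{y,2z\}-2z'$. In profile $12$ we have $c\le z'<x$, so Lemma 2.2(d) gives $\gamma^{12}\le z'-\min\{y,2z\}$. ∎

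**Lemma 3.3.** *For a 2-type, $2(\gamma^{21}+\gamma^{12})\le\gamma^{22}$.*

*Proof.* In profile $22$ we have $a=0<y$, so the attacker wins nothing or both items. Her truthful utility is the same in profiles $22$ and $21$, because $b=2z$ in both.

Suppose she wins nothing in profile $22$. The winner is an adversary with value $z$, and if $z=z'$ we label that adversary as the first. The same bid beats her pair in profile $21$. Hence $\gamma^{21}\le\gamma^{22}\le0$, which suffices.

Now suppose she wins both items in profile $22$. Put $\ell=(2z-2\theta)^+\le2z$. Then $\gamma^{22}=D^{22}-\ell$, where $D^{22}=\min\{t-2z,y,2z\}\ge0$. In profile $21$, an optimal allocation that excludes her must consist of the first adversary alone. Her pair beats that allocation, so she wins something.

If she wins one item there, then $\gamma^{21}\le-(2z-z')\le-z\le\gamma^{22}/2$, which suffices.

If she wins both, then $\gamma^{21}=D^{21}-\ell$, where
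$$0\le D^{21}=\min\{t-2z,\ y-z',\ 2(z-z')\}\le D^{22}.$$
We claim that $\gamma^{12}\le-D^{21}/2$. This is clear if $D^{21}=0$. Otherwise $z'<y$, and Lemma 2.2(d) gives $\gamma^{12}\le-\min\{y,z-z'\}\le-D^{21}/2$. Therefore $2(\gamma^{21}+\gamma^{12})\le D^{21}-2\ell\le\gamma^{22}$. ∎

*Proof of Theorem 3.1.* For $n=2$, we have $G=sA+qC$ with $A,C$ independent of $q$ and $C\le0$. If $G$ is positive somewhere, then $A>0$ and $G$ decreases in $q$.

For $n=3$ and $q<1$, put $r=q/s$. Then $G=s^2(A+Br+Cr^2)$, where
$$A=\mathbb E[\gamma^{22}],\qquad B=\mathbb E[\gamma^{21}+\gamma^{12}],\qquad C=\mathbb E[\gamma^{11}]\le0.$$
If $A\le0$, the two lemmas give $B\le0$, and the attack is never beneficial. If $A>0$, the quadratic is concave and positive at $r=0$. So the values $r\ge0$ at which it is positive form an interval containing $0$.

By Lemma 2.1, $\mathcal Q_{n,F}$ is therefore upward closed. It is also closed and contains $1$. ∎

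## 4 Disconnected Equilibrium Sets for Every $n\ge4$

We first describe the idea. Against 2-types with values above $1/2$, we make several attacks nearly break even. We then add a rare atom at $0$. One adversary at $0$ tends to lower the highest 2-type bid, which helps these attacks. When $N-1$ adversaries are at $0$, the attacker may face a lone 1-type, which hurts them. For $N\ge3$ these effects have different orders in $s$, and each attack is beneficial only within a window of values of $q$.

**Theorem 4.1.** *For every $n\ge4$ and every $k$, there is a beta mixture $F$ such that $\mathcal Q_{n,F}$ has more than $k$ connected components.*

*Proof.* Assume $k\ge2$. Let $J=3k$, $H_0=0$, and $H_j=2^{j-J}$ for $1\le j\le J$. Write $\Delta_i^{(p)}=H_i^p-H_{i-1}^p$.

**Step 1: break-even bids.** Define $\bar e_1,\dots,\bar e_{J+1}$ by
$$\bar e_2=\tfrac32\bar e_1,\qquad \bar e_{j+1}=2m_j^{(N)}\quad(2\le j\le J),\qquad\text{where}\quad m_j^{(p)}=H_j^{-p}\sum_{i\le j}\bar e_i\Delta_i^{(p)}.$$
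Scale the sequence so that $\bar e_J=0.3$. The average $m_j^{(N)}$ gives $\bar e_j$ weight $1-2^{-N}\ge7/8$. By induction, $\frac74\bar e_j\le\bar e_{j+1}\le2\bar e_j$ for $j\ge2$. Since $J\ge6$, we get $\bar e_1<0.05$ and
$$\bar e_{J+1}\ge0.525>(1+\bar e_1)/2.\tag{1}$$

For $2\le j\le J$, put
$$A_j=\sum_{i\le j}(\bar e_{j+1}-2\bar e_i)\Delta_i^{(N-1)}=2H_j^{N-1}\big(m_j^{(N)}-m_j^{(N-1)}\big).$$
Summation by parts gives $m_j^{(p)}=\bar e_j-\sum_{i<j}(\bar e_{i+1}-\bar e_i)(H_i/H_j)^p$. Hence
$$m_j^{(N)}-m_j^{(N-1)}\ge2^{-N}(\bar e_j-\bar e_{j-1})\ge2^{-N}\bar e_{j+1}/6,$$
and so
$$\frac{H_j^{N-1}}{3\cdot2^N}\le\frac{A_j}{\bar e_{j+1}}\le H_j^{N-1}.$$
Since $2^{3(N-1)}>3\cdot2^N$, the $k$ ratios $A_j/\bar e_{j+1}$ with $j=2,5,\dots,J-1$ are distinct.

**Step 2: separate windows.** For $2\le j\le J$, the function
$$\psi_j(\xi)=N\big(A_j\xi^{-1}-\bar e_{j+1}\xi^{-N}\big),\qquad\xi>0,$$
has the unique maximizer $\xi_j=(N\bar e_{j+1}/A_j)^{1/(N-1)}$. At least $k$ of $\xi_2,\dots,\xi_{J-1}$ are distinct. Let $X$ consist of one point from each component of $(0,\infty)\setminus\{\xi_2,\dots,\xi_J\}$. Choose numbers $d_j$ with
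$$\max_{\xi\in X}\psi_j(\xi)<d_j<\psi_j(\xi_j).$$

**Step 3: the distribution.** Let $\delta>0$ be small. Set $e_1=\bar e_1$ and $e_2=\bar e_2$, and define $e_{j+1}$ recursively by
$$\sum_{i\le j}(e_{j+1}-2e_i)\Delta_i^{(N)}=-\delta d_j\qquad(2\le j\le J).$$
Then $e_j\to\bar e_j$ as $\delta\to0$.

Let $F$ have mass $\kappa=\delta^{N-1}$ at $0$, and mass $(1-\kappa)(H_j-H_{j-1})$ at $z_j=(1+e_j)/2$ for $1\le j\le J$. For $\xi$ in the finite set $X\cup\{\xi_2,\dots,\xi_J\}$, define $q=q(\xi)$ by
$$(1-q)(1-\kappa)=\sigma,\qquad\sigma=\xi\delta^{N-2}.$$
Since $N\ge3$, we have $q\to1$ as $\delta\to0$.

The event $\{a=0,\ w=z_i\}$ has probability
$$\pi_i=(\kappa+\sigma H_i)^N-(\kappa+\sigma H_{i-1})^N=\kappa^{N-1}\Big(\delta^{-1}\xi^N\Delta_i^{(N)}+N\xi^{N-1}\Delta_i^{(N-1)}+O(\delta)\Big).$$
Call a profile *lone* if exactly one adversary has positive value and that adversary is a 1-type. Lone profiles have $c=0$ and total probability $L=Nq(1-\kappa)\kappa^{N-1}$. Define
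$$\Gamma_j=\sum_{i\le j}(e_{j+1}-2e_i)\pi_i-e_{j+1}L.$$
As $\delta\to0$,
$$\Gamma_j/\kappa^{N-1}\longrightarrow-d_j\xi^N+NA_j\xi^{N-1}-N\bar e_{j+1}=\xi^N\big(\psi_j(\xi)-d_j\big).$$
So for small $\delta$ and all $2\le j\le J$, we have $\Gamma_j>0$ at $\xi_j$ and $\Gamma_j<0$ on $X$. We also have $\pi_1>L$.

**Step 4: a beneficial attack at $q(\xi_j)$, for $2\le j\le J-1$.** Take type $(1,1)$, $x=1$ and $e_j<y<e_{j+1}$. For small $\delta$, we have $y<0.31$ and $z_J<0.66$.

If $a=0$ and $w=z_i$ with $i\le j$, Lemma 2.2(b) gives $\gamma=y-2e_i$. In all other profiles with $a=0$, the gain is $0$.

If $a>0$, Lemma 2.2(e) applies. The gain is $-y$ in lone profiles. In the remaining ones it is $0$, because $c\ge\min\{z_1,2z_1-z_J\}>0.34$. Thus
$$G^-=\sum_{i\le j}(y-2e_i)\pi_i-yL,$$
which tends to $\Gamma_j>0$ as $y\uparrow e_{j+1}$.

**Step 5: every attack with $y\ge e_1$ has $G^+<0$ at $q(\xi)$, for $\xi\in X$.**

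- **A 1-type with $y\le z_1$.** A positive gain requires $a=0$ and $0<2w<t$. Put $r=t-1\le y$. By Lemma 2.2(b) and (d),
$$G^+\le\sum_{i\le J:\ e_i<r}(r-2e_i)\pi_i-yL.$$
If $r\le e_2$, this is negative because $e_2<2e_1$. Otherwise, by (1), $e_j<r\le e_{j+1}$ for some $2\le j\le J$. Replacing $y$ by $r$ gives an upper bound that is affine in $r$ on this interval, with slope at least $\pi_1-L>0$. So $G^+\le\Gamma_j<0$.

- **A 2-type with $x\le z_1$.** A positive gain would require $0<w<z_1$, which is impossible. Lone profiles give a strict loss by Lemma 2.2(d).

- **A 1-type with $y>z_1$.** If all adversaries are $(1,z_1)$, she wins both items and $\gamma\le-z_1$.

- **A 2-type with $x>z_1$.** If one adversary is $(1,z_J)$ and the others are $(1,z_1)$, then $\gamma\le-\min\{e_1,z_J-z_1\}$ by Lemma 2.2(d).

In the last two cases, both the stated loss and its probability stay bounded away from $0$ as $\delta\to0$. A positive gain requires a 2-type adversary, which has probability at most $Ns\to0$. So $G^+<0$ for small $\delta$, uniformly over types and attacks.

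Finally, $Nq(1-F(1/2))\to N>1$, so Lemma 2.3 applies with $\tau=e_1$. The resulting equilibrium set contains $q(\xi)$ for all $\xi\in X$ and omits $q(\xi_2),\dots,q(\xi_{J-1})$. Since $q(\xi)$ is strictly monotone, this set has at least $k+1$ components. ∎

## 5 Arbitrary Equilibrium Patterns for Large $n$

The gaps in Section 4 lie close to $q=1$. With more bidders we can put them anywhere, and we can also prescribe the dependence on $n$.

**Theorem 5.1.**

*(i) Let $S\subset(0,1]$ and $T\subset[0,1)$ be disjoint compact sets. For every sufficiently large $n$, there is a beta mixture $F$ with $S\subseteq\mathcal Q_{n,F}$ and $T\cap\mathcal Q_{n,F}=\emptyset$.*

*(ii) Fix $q\in(0,1)$ and $I\subseteq\{1,\dots,k\}$. For every sufficiently large integer $M$, there is a beta mixture $F$ such that, for $1\le j\le k$, truthful bidding is a BNE with $jM+1$ bidders if and only if $j\in I$.*

*(iii) For every $k$ and $\varepsilon>0$, there are a beta mixture $F$ and numbers $n_1<\dots<n_{2k}$ with $q^*_{n_j,F}\ge1-\varepsilon$ for odd $j$ and $q^*_{n_j,F}\le\varepsilon$ for even $j$.*

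By (i), the Hausdorff limits of equilibrium sets are exactly the closed subsets of $[0,1]$ that contain $1$. To approximate such a set, take a finite $S\subset(0,1]$ within Hausdorff distance $\varepsilon$ of it, and let $T$ be the points at distance at least $2\varepsilon$ from it.

### 5.1 A reduction to staircases

For a scale $M$, consider the normalized expected numbers of 1-type and 2-type adversaries,
$$\lambda=qN/M,\qquad\nu=sN/M.$$
A *staircase* is a set
$$B=\bigcup_{i=1}^k\,[0,\lambda_i)\times(\alpha_i,\beta_i),$$
where $0<\lambda_1<\dots<\lambda_k$ and $0<\alpha_1\le\dots\le\alpha_k<\beta_k\le\dots\le\beta_1$.

**Theorem 5.2.** *Let $B$ be a staircase and let $\mathsf T\subset B$ be compact. Let $\mathsf S\subset(0,\infty)\times[0,\infty)$ be compact and disjoint from the closure of $B$. For every sufficiently large $M$, there is a beta mixture under which truthful bidding is a BNE whenever $(\lambda,\nu)\in\mathsf S$, and is not a BNE whenever $(\lambda,\nu)\in\mathsf T$.*

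*Proof of Theorem 5.1 from Theorem 5.2.*

(i) We may assume $0\in T$. Cover $T$ by open real intervals $(p_i,p_i')$, $1\le i\le k$, listed from left to right. Choose them so that each meets $T$, and their closures are disjoint from one another and from $S\cup\{1\}$. Take
$$\lambda_i=p_i',\qquad\alpha_i=(1-p_k')/2,\qquad\beta_i=1-p_i,\qquad M=N.$$
Then $(q,1-q)$ lies in $B$ for $q\in T$, and outside its closure for $q\in S$.

(ii) For each $j\in\{1,\dots,k+1\}\setminus I$, use the rectangle $[0,q(j+\frac13))\times(s(j-\frac13),k+2)$. It meets the ray $\{(q\omega,s\omega):\omega>0\}$ exactly where $|\omega-j|<\frac13$, and its closure meets the ray where $|\omega-j|\le\frac13$.

(iii) Choose an integer $C>\max\{2,2/\varepsilon\}$. Take $\lambda_i=C^{2i-1}$, $\alpha_i=C^{2i-2}$, $\beta_i=C^{2k}$ and $n_j=C^jM+1$. For $j=2i-1$ and $q=1-2/C$, the point $(\lambda,\nu)$ lies in the $i$th rectangle. For $j=2i$ and $q\in[2/C,1]$, we have $\lambda>\lambda_i$ and $\nu<C^{2i}$, so the point is outside every closed rectangle. ∎

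### 5.2 The construction

The attacker will be a 1-type who adds a bid $y\approx0.2$. As in the first two rows of Figure 1, this bid helps only when it exceeds twice the average value of $a$, and that average grows with $\lambda$. As in the third row, it hurts when a high 1-type appears. As in the fourth row, a suitable 2-type cancels that loss. This last effect also drives the example in [2, Section 4]. We use two groups of atoms to decide, for each $y$, the range of $\nu$ in which the loss is negligible.

Put $\lambda_0=0$ and
$$P(\lambda)=0.22-0.02e^{-\lambda},\qquad y_i=P(\lambda_i).$$
Thus $0.2=y_0<y_1<\dots<y_k<0.22$. We use the conventions $1/\alpha_{k+1}=1/\beta_0=0$.

We choose a large constant $K$ first, and then let $M$ be large. Each atom below has mass equal to its weight divided by $M$. All remaining mass is at $0.10$.

| Atom | Weight |
|---|---|
| $0.11$ | $1$ |
| $\ell_i=(0.86+y_i)/2\in(0.53,0.54)$, for $1\le i\le k$ | $K(1/\alpha_i-1/\alpha_{i+1})$ |
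| $h_i=(1+y_{i-1})/2\in[0.60,0.61)$, for $1\le i\le k$ | $K(1/\beta_i-1/\beta_{i-1})$ |
| $0.86$ | $e^K$ |
| $1$ | $e^{-K}$ |

The atoms $\ell_i,\dots,\ell_k$ have total weight $K/\alpha_i$. The atoms $h_1,\dots,h_i$ have total weight $K/\beta_i$.

The total variation distance between $\mathrm{Binomial}(N,p)$ and $\mathrm{Poisson}(Np)$ is at most $Np^2$ [5]. Apply this to the number of adversaries above $0.10$. For fixed $K$, the numbers of 1-types and 2-types at the listed atoms are then jointly within $O(1/M)$ of independent Poisson variables. Their means are $\lambda$ and $\nu$ times the weights.

Our bounds on $\gamma$ will be bounded functions of these counts. Using Poisson probabilities therefore introduces an error $o(1)$ as $M\to\infty$, uniformly over $\mathsf S\cup\mathsf T$, types and attacks.

Call a 1-type *high* if its value exceeds $0.11$. We need the following events.

| Event | Description | Poisson probability |
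|---|---|---|
| $E$ | no high 1-type, and $w<0.54$ | $Z$ (this defines $Z$) |
| $E_0$ | no high 1-type, and $w\le0.11$ | $Ze^{-\nu K/\alpha_1}$ |
| $U_i$, $1\le i\le k$ | exactly one high 1-type, of value $1$, and $w\le h_i$ | $Z\lambda e^{K(\nu/\beta_i-1)}$ |
| $V_i$, $1\le i\le k+1$ | exactly one high 1-type, of value $0.86$, and $w<\ell_i$ | $Z\lambda e^{K(1-\nu/\alpha_i)}$ |

Here $\ell_{k+1}=0.54$. For fixed $K$, the probability $Z$ is bounded away from $0$ on $\mathsf S\cup\mathsf T$.

On $U_i\cup V_i$ we have $c\le y_{i-1}$. Conditional on $E$ and on all the 2-type counts, $\max\{a,0.1\}$ equals $0.1$ with probability $e^{-\lambda}$ and $0.11$ otherwise. So
$$\mathbb E\big[\,2\max\{a,0.1\}\mid E,\ \text{2-type counts}\,\big]=P(\lambda).\tag{2}$$

### 5.3 Verifying the construction

**Lemma 5.3.** *For large $K$, and then large $M$, every point of $\mathsf T$ admits a type and an attack with $G^->0$.*

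*Proof.* By compactness, there is $\eta>0$ such that every point of $\mathsf T$ has an index $i$ with
$$P(\lambda)\le y_i-\eta,\qquad\nu/\alpha_i\ge1+\eta,\qquad\nu/\beta_i\le1-\eta.$$
Take type $(1,0.98)$, $x=0.98$ and $y=y_i$, so that $1.18<t<1.2$. There are four possibilities.

- **The event $E\setminus E_0$.** Here $1.06<b<1.08$, and she wins both items. If $a\ge0.1$, then $c<x$ and $D=y-a$, so $\gamma=y-2a$. If $a=0$, then $\gamma=y-2(b-x)>y-0.2$. In both cases $\gamma\ge y-2\max\{a,0.1\}$. By (2), this event contributes at least $\eta Z(1-e^{-K})$.

- **The event $E_0$.** It contributes at least $-3Ze^{-K}$.

- **No high 1-type, and $w\ge0.6$.** She loses whether or not she attacks, so $\gamma=0$.

- **Some high 1-type.** By Lemma 2.2(e), a loss requires $c<y_i$. Then there is exactly one high 1-type, and $2w<a+y_i$. If $a=1$, the profile lies in $U_i$. If $a\le0.86$, then $w<\ell_i$. These profiles have total probability at most
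$$Z\lambda e^{K(\nu/\beta_i-1)}+Z\lambda\big(e^K+K/\alpha_1+K/\beta_k\big)e^{-\nu K/\alpha_i}=O(Ze^{-\eta K}).$$

The implied constant is independent of $K$. So for large $K$ we get $G^-\ge\eta Z/2-o(1)$, which is positive for large $M$. ∎

**Lemma 5.4.** *For large $K$, and then large $M$, we have $G^+<0$ at every point of $\mathsf S$, for every type and every attack with $y\ge0.12$.*

*Proof.* On $\mathsf S$, the parameter $\lambda$ is bounded away from $0$.

The first two cases use the same estimate. Suppose $\gamma>0$ only if all adversaries lie in a set $Q$ of types that has probability $p>0$ and excludes $(1,0.86)$. Suppose also that $\gamma\le-0.04$ whenever one adversary is $(1,0.86)$ and the rest lie in $Q$. Then, for large $K$,
$$G^+\le p^N-0.04\,\lambda e^Kp^{N-1}<0.\tag{3}$$

**Case 1: a 2-type with $x\le0.86$.** Let $Q$ consist of the 1-types below $y$ and the 2-types below $t/2$. It contains $(1,0.10)$, so $p>0$. All atoms in $Q$ are below $0.61$. If one adversary is $(1,0.86)$ and the rest lie in $Q$, then $c<x$ and $c\le0.61$. Lemma 2.2(d) gives $\gamma\le-0.12$, so (3) applies.

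**Case 2: a 1-type with $y>0.4$.** A positive gain requires $a<1/2$ and $w<3/4$. Let $Q$ consist of the 1-types up to $0.11$ and the 2-types up to $0.61$. If one adversary is $(1,0.86)$ and the rest lie in $Q$, then $c\le0.36$. Lemma 2.2(d) gives $\gamma\le-0.04$, so (3) applies.

**Case 3: a 2-type with $x>0.86$.** A positive gain requires $a<w<1$, and hence $a<0.86$. This has probability at most $\exp(-\lambda e^K)$.

With probability at least $\lambda e^{-K}(1-(\lambda+\nu)e^{-K})$, exactly one adversary has value $1$ and that adversary is a 1-type. Then $c\le0.86<x$, so $\gamma\le-0.12$. The loss dominates for large $K$.

**Case 4: a 1-type with $0.12\le y\le0.4$.** A positive gain requires $a<0.2$ and $w<0.6$, so it occurs only on $E$. With probability $1-o(1)$ there is a 1-type at $0.10$, so we may assume $a\ge0.1$.

Suppose first that $y\le P(\lambda)$. On $E_0$ we have $a<y$ and $b\le0.22<t$. She wins both items, and $\gamma\le b-3a\le-0.08$. On $E\setminus E_0$ we have $\gamma\le y-2a$ if $2w<t$, and $\gamma\le0$ otherwise. By (2), this part contributes at most $0$. Therefore
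$$G^+\le-0.08\,Ze^{-\nu K/\alpha_1}+o(1).$$

Suppose now that $y>P(\lambda)$. At any point of $\mathsf S$, pick $i\le k+1$ with $\lambda_{i-1}<\lambda\le\lambda_i$, where $\lambda_{k+1}=\infty$. Then $P(\lambda)>y_{i-1}$, and if $i\le k$ then $\nu\notin[\alpha_i,\beta_i]$. By compactness, there is $\eta>0$ such that every point of $\mathsf S$ has an index $i$ with $P(\lambda)\ge y_{i-1}+\eta$ and
$$\nu/\alpha_i\le1-\eta\qquad\text{or}\qquad\big(i\le k\ \text{ and }\ \nu/\beta_i\ge1+\eta\big).$$
Accordingly, $V_i$ or $U_i$ has probability at least $Z\lambda e^{\eta K}$. On that event $c\le y_{i-1}\le y-\eta$, so $\gamma\le-\eta$ by Lemma 2.2(d). For large $K$,
$$G^+\le Z\big(1-\eta\lambda e^{\eta K}\big)+o(1)\le-Z+o(1).$$

Both bounds in this case are negative for large $M$, uniformly over $\mathsf S$, types and attacks. ∎

*Proof of Theorem 5.2.* The distribution has no atom in $[0.25,0.53]$, and $Nq(1-F(1/2))\ge\lambda e^K>1$ on $\mathsf S$. For fixed $M$, the pairs $(q,N)$ corresponding to $\mathsf S$ and to $\mathsf T$ form compact sets. By Lemmas 5.3 and 5.4, Lemma 2.3 applies with $\tau=0.12$. ∎

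## 6 Beta Distributions and the Split Attack

The positive examples in [2] are single beta distributions. Even within that family, no threshold below $1$ works uniformly. We use the attack of [2, Example 4.1] and show that it remains beneficial at larger values of $q$ than the split attack does.

**Theorem 6.1.** *Fix $n\ge3$ and let $F_k=\mathrm{Beta}(3k,2k)$. There are constants $C_1,C_2>0$, depending on $n$, such that for all large $k$:*

1. *$q^*_{n,F_k}\ge1-C_1k^{-1/N}$;*
2. *the split attack of type $(2,1)$ is not beneficial at any $q\ge1-C_2k^{-1/(2N)}$.*

*In particular, $q^*_{n,F_k}\to1$, and for large $k$ it strictly exceeds the threshold of the split attack.*

*Proof.* The distribution has mean $0.6$ and variance $0.24/(5k+1)$. With probability $1-O(1/k)$, all adversary values lie in $[0.59,0.61]$. On this event, consider type $(1,1)$ with the attack $(1,\frac12)$. If all adversaries are 2-types, then $\gamma=2.5-2b\ge0.06$. Otherwise $a\ge0.59$ and, since $N\ge2$, also $c\ge0.57$. Then $\gamma=0$ by Lemma 2.2(e). Hence $G\ge0.06s^N-O(1/k)$, which proves the first claim.

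The split attack wins both items almost surely, with $\gamma\le\min\{1,b-2a\}$. If all adversaries are 1-types, then $\gamma\le-(v_1-v_2)$. For $\theta\sim F_k$, the variable $\sqrt k(\theta-0.6)$ converges in distribution to a nondegenerate normal. So the expected gap between the top two of $N$ samples is at least $C_3k^{-1/2}$, for some $C_3>0$ and all large $k$.

If both demands occur, then $\gamma$ is at most twice the range of the values, whose expectation is $O(k^{-1/2})$. Demands are independent of values, so
$$G\le s^N+O(sk^{-1/2})-C_3q^Nk^{-1/2}.$$
This is negative for all $s\le C_2k^{-1/(2N)}$ when $C_2$ is small and $k$ is large. ∎

## 7 Discussion

For two or three bidders, the granularity threshold determines exactly when truthful bidding is a BNE. With four or more bidders, exceeding it is in general only a sufficient condition.

**How much can the threshold miss?** Apply Theorem 5.1(i) with $S=[\varepsilon,1-2\varepsilon]$ and $T=\{1-\varepsilon\}$. The threshold certifies at most an $\varepsilon$ fraction of the values of $q$. Yet truthful bidding is a BNE for at least a $1-3\varepsilon$ fraction.

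**Are the gains large?** The beneficial attacks in Sections 4 and 5 profit on rare events, and their expected gains are very small. Like the definition of the threshold, our results concern exact equilibrium. They do not give comparable patterns for approximate equilibrium with a fixed tolerance.

**Which distributions restore monotonicity?** A positive polynomial density does not suffice. However, our mixtures have many sharp peaks. We leave open whether $\mathcal Q_{n,F}$ is always an interval when $F$ is a single beta distribution.

## Appendix A: Proofs of Lemmas 2.1 and 2.2

*Proof of Lemma 2.1.* If only one of the bidder's names wins, it pays at least $c$ for one item or at least $b$ for two. She then does no better than by bidding truthfully. If two names win, they are 1-type bids that form a most valuable feasible subset of her own bids.

Suppose another feasible subset of her bids has the same value. It omits one of the two winners, and that winner pays its full bid. The other winner pays at least $b$ minus that bid. Her total payment is at least $b$, so again she gains nothing.

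Thus truthful bidding dominates unless a pair of 1-type bids is her unique most valuable feasible subset. In that case her other bids belong to no optimal allocation. Deleting them preserves the winners and cannot raise her payments. ∎

*Proof of Lemma 2.2.* The best declared welfare is $b$, $x+a$ or $t$ when the attacker receives zero, one or two items, respectively. This gives all the stated winning conditions. Her truthful utility is $(\theta-c)^+$ for a 1-type and $(2\theta-b)^+$ for a 2-type.

If she wins one item, she pays $\max\{b,y+a\}-a=\max\{c,y\}$. Then $\gamma\le-(y-c)^+$ for a 1-type, and $\gamma\le-\max\{c,y\}$ for a 2-type. This proves (a).

If she wins both, she pays
$$\max\{b-y,a\}+\max\{b-x,a\}=\max\{2b-t,\ b-y+a,\ 2a\}=b-D.$$
Subtracting her truthful utility gives the formulas in (b). The last bound there follows from $\gamma\le\theta-b+D\le1+t-2b$.

A positive gain requires $D>0$. Since $v_1+v_2\le2a$, the inequality $b>2a$ forces $b=2w$. Together with (b), this proves (c) and $\gamma\le y$. Part (d) combines the one-item bounds with $D\le b-2a=c-a$.

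In (e), she wins at most one item. If $c<x$, she wins it under both strategies and pays $(y-c)^+$ more when attacking. If $c\ge x$, both utilities are $0$.

Finally, her truthful utility is at most $2$, and she pays at most $1$ per item. When she wins both items, her value is at least her truthful utility. Hence $\gamma\ge-3$. ∎

## Appendix B: Proof of Lemma 2.3

The loss from an attack can tend to zero with $y$, so small bids need an argument that does not rely on continuity.

**Lemma B.1.** *Let $F$ be any distribution with $F(1/4)>0$, and let $0<\tau\le1/2$. Put $m=1/2+\tau/4$ and $\rho=Nq(1-F(1/2))$. If*
$$\rho\ge\big(F(m)/F(1/4)\big)^{N-1},$$
*then no attack with $y\le\tau$ is beneficial.*

*Proof.* We may assume $y>0$. Call a 1-type adversary with value above $1/2$ a *blocker*.

For a 2-type attacker, let $Q$ consist of the 1-types below $y$ and the 2-types below $t/2$, and let $p$ be its probability. A positive gain is at most $y$ and requires all adversaries to lie in $Q$. If one adversary is a blocker and the rest lie in $Q$, then $a>y$ and $c<x$. She wins exactly one item, and $\gamma\le-y$. Since $\rho\ge1$, we get $G\le yp^N-y\rho p^{N-1}\le0$.

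For a 1-type attacker, a positive gain is at most $y-a$ and requires $w<m$. Therefore
$$\mathbb E[\max\{\gamma,0\}]\le\int_0^y\big(qF(z)+sF(m)\big)^N\,dz.$$
Suppose one adversary is a blocker, and the rest are 1-types below $y$ or 2-types of value at most $1/4$. Then $c=v_2<y$, and Lemma 2.2(d) gives $\gamma\le-(y-v_2)$. Therefore
$$\mathbb E[\max\{-\gamma,0\}]\ge\rho\int_0^y\big(qF(z)+sF(1/4)\big)^{N-1}\,dz.$$
The quantity $qF(z)+sF(m)$ is at most $1$. It is also at most $F(m)/F(1/4)$ times $qF(z)+sF(1/4)$. By the hypothesis, the expected loss is at least the expected positive gain. ∎

*Proof of Lemma 2.3.* Replace each atom $z$ by $\mathrm{Beta}(\lfloor jz\rfloor+1,\ j-\lfloor jz\rfloor+1)$, and mix in the uniform distribution with weight $1/j$. This gives beta mixtures $F_j$ that converge weakly to $F$. We show that every large $j$ works. Compactness of $\mathcal S$ and $\mathcal T$ means that only finitely many values of $N$ occur.

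There are finitely many allocations. For each, the set of bid profiles at which it is optimal is closed, and the resulting gain is continuous. So the maximum gain over optimal allocations is bounded and upper semicontinuous, jointly in the type and all bids. By the portmanteau theorem, $G^+$ is upper semicontinuous in $(F,q,\theta,x,y)$, with the weak topology on $F$. Likewise, $G^-$ is lower semicontinuous.

The points $1/4$, $1/2$ and $1/2+\tau/4$ are continuity points of $F$, and $F$ takes the same value at all three. So for large $j$, the hypothesis of Lemma B.1 holds for $F_j$ throughout $\mathcal S$. This excludes attacks with $y\le\tau$.

Suppose that infinitely many $F_j$ admit a beneficial attack with $y\ge\tau$ at some pair in $\mathcal S$. Pass to a subsequence on which $N$ and $g$ are constant and $(q,\theta,x,y)$ converges. Upper semicontinuity gives $G^+\ge0$ at the limit under $F$, contrary to hypothesis 1. By Lemma 2.1, truthful bidding is therefore a BNE throughout $\mathcal S$ for large $j$.

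Finally, suppose that infinitely many $F_j$ admit a truthful BNE at some pair in $\mathcal T$. Pass to a convergent subsequence of these pairs. By hypothesis 2, some type and attack have $G^->0$ at the limit under $F$. By lower semicontinuity, that attack is beneficial far along the subsequence. It is admissible because $F_j$ has full support, which is a contradiction. ∎
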